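# Benign overfitting and homogenization in the deep Ritz method for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large network trained on $N$ fixed points can make its gradient vanish at all of them, so that the sampled Dirichlet energy says nothing about the true one. We determine what the penalized deep Ritz method computes in this situation, for $\mathrm{ReLU}^3$ networks of any depth in the tangent kernel regime and in any dimension $d$. The network of least norm with zero loss converges to the solution of an exact, unpenalized obstacle problem. Its elliptic operator arises by stochastic homogenization and is given explicitly by the architecture and the sampling density. With Fourier features and uniform samples it is the Laplacian, so complete overfitting yields the correct solution. With raw coordinates as input it is a different operator. We also find the sharp threshold $\lambda\asymp N^{-1-3/d}$ for weight decay and identify the limit above, at and below it.

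**Keywords:** Obstacle problems; Deep Ritz method; Benign overfitting; Stochastic homogenization

## 1. Introduction

The obstacle problem describes a membrane that is clamped along the boundary of a domain $\Omega\subset\mathbb R^d$, loaded by a force $f$, and supported from below by a rigid body of height $g$. Its displacement satisfies

$$\min\{-\Delta u-f,\;u-g\}=0\ \text{ in }\Omega,\qquad u=h\ \text{ on }\partial\Omega. \tag{1}$$

Several neural network methods for (1) are available [1–4]. Cheng, Shen, Wang and Liang [1] follow the deep Ritz method [5]. They penalize both constraints, replace the integrals by averages over random points, and minimize over $\mathrm{ReLU}^3$ networks. Their error bound requires the sampled loss to be uniformly close to the true loss on the network class. Other analyses of the deep Ritz method use exact integrals [6], or obtain such closeness by restricting the size or the weights of the network [7,8].

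Networks used in practice need not obey these restrictions. One experiment in [1] fits eight layers of 80 neurons to between $20$ and $10^4$ fixed points. A sufficiently large network can be flat at every sample and still meet all sampled constraints. If $f=0$, as in both unilateral examples of [1], its loss is then zero. Overfitting of sampled Ritz energies has been observed and treated as a failure [9,10], and the minimizers are not unique [11]. For noisy regression in fixed dimension, kernel interpolation can be inconsistent [12]. Benign overfitting has been proved for least-squares residuals of certain linear equations [13], but there the equation is imposed at the samples. Here the fitted condition is $\nabla v(X_i)=0$, which does not involve the Laplacian and which the solution does not satisfy.

In this work we identify the limit of the overfitted network in the tangent kernel regime [14,15]. The network becomes a staircase with steps of width $N^{-1/d}$. The squared change of the weights needed to build a staircase with mean slope $b$ is a quadratic form $A_*(x)b\cdot b$ per unit volume, after rescaling. The least-norm selection therefore creates a new Dirichlet energy, with coefficient

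$$A_*(x)=\kappa\,|\phi(x)|^{-2\cdot3^{\mathcal D}}\,\rho(x)^{1+3/d}\,(\det G(x))^{-3/(2d)}\,G(x)^{-1}. \tag{2}$$

Here $\mathcal D$ is the number of hidden layers, $\rho$ is the sampling density, $\phi$ is the input encoding, $G$ is the metric induced by $\phi/|\phi|$, and $\kappa=\kappa(d,\mathcal D)>0$.

Theorem 1 shows that the overfitted network solves the obstacle problem for $A_*$ in the limit, whatever the penalty parameters. The method is consistent exactly when $A_*$ is a constant multiple of the identity. Theorem 2 describes the transition from this regime to the classical one as weight decay increases. To our knowledge, these limits and the threshold are new even without an obstacle.

The proofs adapt several known tools. The expansion of deep kernels at the diagonal follows Bietti and Bach [16], and the sampling inequality is of the type in [17]. Stationary correctors are standard in homogenization [18], and the lower bound by averaging over translations follows Sandier and Serfaty [19]. Sampled Dirichlet energies in kernel spaces were studied in [20] under regularization strong enough to keep them close to the true energy.

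Section 2 contains the analysis and the main theorems. Section 3 evaluates (2) in three examples, and Section 4 concludes.

## 2. Convergence analysis

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain. Let $f,g\in C(\overline\Omega)$, and let $h\in C^\infty(\mathbb R^d)$ satisfy $h\ge g$ in $\overline\Omega$. Fix $\alpha,\beta>0$. For a continuous positive definite matrix field $A$ on $\overline\Omega$, put

$$J_A(v)=\int_\Omega\Big(\frac12A\nabla v\cdot\nabla v-fv\Big),\qquad \mathcal R(v)=\alpha\int_\Omega[g-v]_+^2+\beta\int_{\partial\Omega}(v-h)^2 .$$

Let $u_A$ minimize $J_A$ on $\mathcal K=\{v\in H^1(\Omega):\mathcal R(v)=0\}$, and let $u_A^{\rm pen}$ minimize $J_A+\mathcal R$ on $H^1(\Omega)$. Both are unique, and $u=u_I$ solves (1).

Draw $X_1,\dots,X_N$ independently from a positive density $\rho\in C(\overline\Omega)$, and $Y_1,\dots,Y_M$ independently and uniformly from $\partial\Omega$. Put $\varepsilon=N^{-1/d}$. We assume $M\to\infty$ and $M\ge c\,\varepsilon^{1-d}$, which allows $M=N$. Interior points within distance $\varepsilon$ of $\partial\Omega$, an expected fraction $O(\varepsilon)$, are discarded. The others form the set $\mathcal X$. Define

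$$\mu_N=\frac1N\sum_{X\in\mathcal X}\frac{\delta_X}{\rho(X)},\qquad \nu_N=\frac{|\partial\Omega|}{M}\sum_{j=1}^M\delta_{Y_j}.$$

Let $\widehat{\mathcal R}$ be $\mathcal R$ with these measures in place of volume and surface measure. The sampled loss is

$$\widehat{\mathcal L}(v)=\int\Big(\frac12|\nabla v|^2-fv\Big)d\mu_N+\widehat{\mathcal R}(v). \tag{3}$$

For constant $\rho$ this is the loss of [1], apart from the discarded points. We use the convention $\infty\cdot0=0$.

### 2.1. Wide deep networks

An *encoding* is a smooth map $\phi:\mathbb R^d\to\mathbb R^{n_0}$ with last component $1$ that is an injective immersion near $\overline\Omega$. Put $\omega=\phi/|\phi|$ and $G_{ij}=\partial_i\omega\cdot\partial_j\omega$. The network $F_{\mathbf W}(x)=z^{\mathcal D+1}\in\mathbb R$, with $\mathcal D\ge1$, is defined by

$$z^1=W_1\phi(x),\qquad z^{l+1}=n_l^{-1/2}W_{l+1}\sigma(z^l),\qquad \sigma(z)=\sqrt{2/15}\,[z]_+^3 .$$

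Here $z^l\in\mathbb R^{n_l}$, and the initial weights $\mathbf W_0$ are independent standard Gaussians.

Let $\Psi(x)=\nabla_{\mathbf W}F_{\mathbf W_0}(x)$. As the widths $n_1,\dots,n_{\mathcal D}$ tend to infinity one after another, $\Psi(x)\cdot\Psi(y)$ converges in probability to the tangent kernel ([14]; see [21, Section 3.1] for $C^2$ activations of polynomial growth). By homogeneity, this kernel is

$$K(x,y)=|\phi(x)|^q|\phi(y)|^q\,\Theta_{\mathcal D}(\omega(x)\cdot\omega(y)),\qquad q=3^{\mathcal D},$$

where

$$\Sigma_0(\tau)=\Theta_0(\tau)=\tau,\qquad\Sigma_l=k(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+k'(\Sigma_{l-1})\Theta_{l-1}. \tag{4}$$

Here $k(\tau)=\mathbb E\,\sigma(Z)\sigma(Z')$ for standard Gaussians with correlation $\tau$, so $k(1)=1$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\overline\Omega$. Its norm corresponds to the distance of the weights from their initial values. The wide network trained with weight decay $\lambda>0$ is

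$$u_{N,\lambda}=\arg\min_{v\in\mathcal H}\ \widehat{\mathcal L}(v)+\frac\lambda2\|v\|_{\mathcal H}^2 . \tag{5}$$

Section 2.8 shows that gradient flow on finite networks approximates (5).

If $f=0$, the zeros of $\widehat{\mathcal L}$ are the functions with

$$\nabla v=0\ \text{ and }\ v\ge g\ \text{ on }\mathcal X,\qquad v(Y_j)=h(Y_j)\ \text{ for all }j .$$

They form a closed convex set, which is nonempty by Lemma 1 below. We denote its element of least norm by $u_{N,0}$. It is independent of $\alpha,\beta$ and is the limit of $u_{N,\lambda}$ as $\lambda\downarrow0$.

### 2.2. The kernel norm

Put $m=(d+5)/2$ and $n=\lfloor m\rfloor+1$, so that $\varepsilon^{2m-2}=N^{-1-3/d}$. Write $\delta_zv=v(\cdot+z)-v$, and let $\mathsf Sv(x)$ be the function $z\mapsto\delta_z^nv(x)$. For functions $\Phi$ of $z\in\mathbb R^d$, define

$$|\Phi|^2=\int\frac{\Phi(z)^2\,dz}{|z|^{d+2m}},\qquad |\Phi|_x^2=a(x)\int\frac{\Phi(z)^2\sqrt{\det G(x)}\,dz}{|G(x)^{1/2}z|^{d+2m}} .$$

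Here $a=c_{d,\mathcal D}|\phi|^{-2q}\sqrt{\det G}$, with a positive constant fixed in Lemma 1. We place $\overline\Omega$ in a large flat torus $\mathbb T$ and extend $a,G$ from a neighbourhood of $\overline\Omega$ to smooth positive fields on $\mathbb T$. The norms $|\cdot|_x$ are uniformly equivalent to $|\cdot|$, and the ratio $|\cdot|_x/|\cdot|_{x'}$ tends to $1$ uniformly as $|x-x'|\to0$.

For a ball $B$, let $[v]_B^2$ be the integral of $|\delta_z^nv(x)|^2|z|^{-d-2m}$ over the pairs $(x,z)$ with $x,x+nz\in B$. We use the standard facts [22]

$$\|v\|_{H^m(B)}\asymp\|v\|_{L^2(B)}+[v]_B,\qquad \inf_{\deg P<n}\|v-P\|_{H^m(B)}\le C_B[v]_B . \tag{6}$$

The first also holds on $\mathbb R^d$ and $\mathbb T$. The embedding $H^m(B)\subset C^1(\overline B)$ is compact.

**Lemma 1.** *We have $\mathcal H=H^m(\Omega)$ with equivalent norms. There is a bounded linear extension operator $\mathcal H\to H^m(\mathbb T)$ with the following property. If $v_j\rightharpoonup0$ in $H^m(\mathbb T)$, then*

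$$\|v_j|_\Omega\|_{\mathcal H}^2\le\int_{\mathbb T}|\mathsf Sv_j(x)|_x^2\,dx+o(1),$$

*with equality if all $v_j$ lie in the range of the extension operator.*

**Proof.** *Step 1: the singularity of $K$.* Gaussian integration by parts gives $k'''(\tau)=c(\pi-\arccos\tau)$ with $c>0$. Hence, near $\tau=1$, $k$ is an analytic function of $\varrho=\sqrt{1-\tau}$. Its lowest odd power is $\varrho^7$. The lowest odd power of $k'$ is $\varrho^5$, with a negative coefficient.

By induction in (4), $\Sigma_l$ is analytic in $\varrho$, has no odd power below $\varrho^7$, and satisfies $1-\Sigma_l=k'(1)^l\varrho^2+O(\varrho^4)$. Likewise, for $l\ge1$, $\Theta_l$ is analytic in $\varrho$ and its lowest odd power is $\varrho^5$, with a negative coefficient. Indeed, in the product $k'(\Sigma_{l-1})\Theta_{l-1}$ both factors are positive at $\varrho=0$, and their $\varrho^5$ coefficients are negative and nonpositive, respectively.

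The Hermite expansion of $\sigma$ shows that $\Theta_{\mathcal D}(\tau)=\sum_jc_j\tau^j$ on $[-1,1]$ with $c_j\ge0$. Infinitely many $c_j$ are positive, because $\Theta_{\mathcal D}$ is singular at $1$.

Since $1-\omega(x)\cdot\omega(y)=\frac12|\omega(x)-\omega(y)|^2$, the kernel is smooth off the diagonal. Up to a smooth function, it has an expansion in terms homogeneous in $x-y$, beginning with

$$-c\,|\phi(x)|^{2q}\,|G(x)^{1/2}(x-y)|^5,\qquad c>0 .$$

The Fourier transform of $-|z|^5$ is a positive multiple of $|\xi|^{-d-5}$ for $\xi\ne0$. Thus, near $\overline\Omega$, $K$ defines a classical pseudodifferential operator of order $-2m$ [23, Chapter 7]. For a suitable $c_{d,\mathcal D}$, its principal symbol is $1/\mathfrak p$, where

$$\mathfrak p(x,\xi)=c_*\,a(x)|G(x)^{-1/2}\xi|^{2m},\qquad c_*=\int|e^{iz_1}-1|^{2n}|z|^{-d-2m}dz .$$

*Step 2: the space.* Choose a positive invertible self-adjoint pseudodifferential operator $\mathcal P$ on $\mathbb T$ with principal symbol $\mathfrak p$. The dual of $H^m(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^{-m}(\mathbb T)$. On it, $\langle K\mu,\mu\rangle$ differs from $\langle\mathcal P^{-1}\mu,\mu\rangle$ by a compact form. Moreover, for every $j$,

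$$\langle K\mu,\mu\rangle\ge c_j\big|\langle\mu,|\phi|^q\omega^{\otimes j}\rangle\big|^2 .$$

Suppose the left side vanishes. As $|\omega|=1$, the distribution $\mu$ annihilates $|\phi|^qP(\omega)$ for all even polynomials $P$, or for all odd ones. Either family is dense in $H^m(\Omega)$, because $\omega$ is an embedding into an open hemisphere. So $\mu=0$.

The form of $K$ is therefore coercive, by the Fredholm alternative. Point masses span a dense subspace of the dual, so $\mathcal H=H^m(\Omega)$. Passing to inverse operators gives

$$\|v\|_{\mathcal H}^2=\min\{\langle\mathcal P\tilde v,\tilde v\rangle:\tilde v|_\Omega=v\}+\text{a compact quadratic form in }v .$$

The minimizer $\tilde v$ defines the extension.

*Step 3: freezing the coefficients.* It remains to show that $\langle\mathcal Pv_j,v_j\rangle-\int|\mathsf Sv_j|_x^2\to0$. For smooth $\chi$,

$$\delta_z^n(\chi v)(x)=\sum_{i=0}^n\binom ni\delta_z^i\chi(x)\,\delta_z^{n-i}v(x+iz).$$

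Plancherel's identity then gives $\int|\mathsf S(\chi v)-\chi\mathsf Sv|^2\le C_\chi\|v\|_{H^{m-1}}^2$.

Take a smooth partition $\sum_l\chi_l^2=1$, with $\chi_l$ supported within distance $\eta$ of a point $x_l$. Since $v_j\to0$ in $H^{m-1}$,

$$\int|\mathsf Sv_j|_x^2=\sum_l\int|\mathsf S(\chi_lv_j)|_{x_l}^2+O(\eta)+o(1).$$

By Plancherel's identity, the sum is the quadratic form of an operator with principal symbol $\sum_l\chi_l(x)^2\mathfrak p(x_l,\xi)=(1+O(\eta))\mathfrak p(x,\xi)$. By Gårding's inequality it equals $\langle\mathcal Pv_j,v_j\rangle+O(\eta)+o(1)$. Let $\eta\to0$. □

Elements of $\mathcal H$ are identified with their extensions, unless they are given explicitly on $\mathbb T$.

### 2.3. Flat functions and compactness

For a locally finite set $\Pi\subset\mathbb R^d$, we write $W(y)$ for any quantity of the form $C(1+\#(\Pi\cap B(y,C)))^C$. All its moments are bounded, uniformly in $y$ and $N$, if $\Pi=\varepsilon^{-1}\mathcal X$ or if $\Pi$ is a Poisson process of bounded intensity.

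**Lemma 2.** *There is a positive linear operator $T=T_\Pi$ with $T1=1$ such that, for $v\in C^1(\mathbb R^d)$, the function $Tv$ is smooth, $\nabla Tv=0$ on $\Pi$, and*

$$|Tv-v|(y)\le2\sup_{B(y,2)}|\nabla v|,\qquad|\nabla^jTv(y)|\le W(y)\sup_{B(y,2)}|\nabla v|\quad(1\le j\le n).$$

*The construction commutes with translations, and $Tv(y)$ depends on $\Pi$ only through $\Pi\cap B(y,4)$.*

**Proof.** For each $y'$, the numbers $|X-y'|$, $X\in\Pi$, divide $[1,2]$ into at most $1+\#(\Pi\cap B(y',2))$ intervals. Take the first longest one. Let $\eta_{y'}$ be radial about $y'$ and decrease from $1$ to $0$, with a fixed smooth profile, on the middle half of this interval. Then $\nabla\eta_{y'}=0$ on $\Pi$. Put

$$Tv(y)=\frac{\int\eta_{y'}(y)v(y')\,dy'}{\int\eta_{y'}(y)\,dy'} .$$

The denominator is at least $|B(0,1)|$. The bounds at $y$ follow after subtracting the constant $v(y)$ from $v$. □

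From now on, let $s_N\in[1,\infty)$ and $t_N\in[1,\infty]$ satisfy

$$\min\{s_N,t_N\}=1,\qquad s_N\varepsilon^{2m-2}\to0,\qquad(s_N,t_N)\to(s,t)\in[1,\infty]^2,$$

and put

$$\mathcal E_N(v)=s_N\varepsilon^{2m-2}\|v\|_{\mathcal H}^2+t_N\int|\nabla v|^2d\mu_N .$$

Fix $p\in(\frac{2d}{d+1},2)$. Choose $r>2$ such that $W^{1,p}(\Omega)$ embeds compactly into $L^r(\Omega)$ and $L^r(\partial\Omega)$.

**Lemma 3.** *There are random variables $\Lambda_N\in[1,\infty]$, bounded in probability as $N\to\infty$, such that whenever $\Lambda_N<\infty$, all $v\in\mathcal H$ satisfy*

$$\|\nabla v\|_{L^p(\Omega)}^2\le\Lambda_N\mathcal E_N(v), \tag{7}$$

$$\int v^2\,d(\mu_N+\nu_N)\le\Lambda_N\Big(\|v\|_{L^r(\Omega)}^2+\|v\|_{L^r(\partial\Omega)}^2+\varepsilon^{1/2}\mathcal E_N(v)\Big). \tag{8}$$

**Proof.** For $x\in\Omega$, let $R(x)$ be the least integer $R\ge2$ such that

$$\sup_{B(x,R\varepsilon)}|P|\le C_0\max_{\mathcal X\cap B(x,R\varepsilon)}|P|\qquad\text{whenever }\deg P<n .$$

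For $R$ large and $R\varepsilon$ small, $B(x,R\varepsilon)\cap\Omega$ contains a ball of radius $c_1R\varepsilon$ at distance more than $\varepsilon$ from $\partial\Omega$. Take a grid of mesh $c_2R\varepsilon$ with $c_2$ small. By Markov's polynomial inequality, the displayed condition holds for a fixed large $C_0$ if every grid cube inside that ball contains a sample.

Hence $\mathbb P(R(x)>R)\le Ce^{-cR^d}$ for $R\le\log^2N$. A union bound over grid cubes gives $\sup_xR(x)\le\log^2N$ with probability tending to one. Outside this event we set $\Lambda_N=\infty$.

The measure $e=\varepsilon^{2m-2}|\mathsf Sv|^2dx+|\nabla v|^2\mu_N$ has mass at most $C\mathcal E_N(v)$. Let $R=R(x)$ and $B=B(x,R\varepsilon)$. By (6) and scaling, some polynomial $P$ of degree less than $n$ satisfies $\sup_B|\nabla(v-P)|^2\le C(R\varepsilon)^3[v]_B^2$. Applying the definition of $R$ to $\nabla P$ yields

$$v^*(x)^2:=\sup_{B(x,2\varepsilon)}|\nabla v|^2\le CR^3\varepsilon^{-d}e(B).$$

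Summing over the possible values of $R$, we obtain

$$\int_\Omega R(x)^{-d-5}v^*(x)^2dx\le C\sum_{2\le R\le\log^2N}R^{-d-2}\varepsilon^{-d}\int_\Omega e(B(x,R\varepsilon))\,dx\le C\mathcal E_N(v). \tag{9}$$

Hölder's inequality and the tail bound for $R(x)$ prove (7). We also get $\|v^*\|_{L^2(\Omega)}^2\le C(\log N)^{2d+10}\mathcal E_N(v)$.

For (8), compare $v(Y_j)$ with the values of $v$ on $\partial\Omega\cap B(Y_j,\varepsilon)$. This gives

$$\int v^2d\nu_N\le C\int_{\partial\Omega}\vartheta(y)\Big(v(y)^2+\varepsilon^2\sup_{B(y,\varepsilon)}|\nabla v|^2\Big),\qquad\vartheta(y)=\varepsilon^{1-d}\nu_N(B(y,\varepsilon)).$$

All moments of $\vartheta(y)$ are bounded, since $M\varepsilon^{d-1}\ge c$. By a covering argument, $\varepsilon^{1/4}\sup\vartheta$ is bounded in probability. Hölder's inequality handles the first term. For the second, averaging over $\Omega\cap B(y,\varepsilon)$ gives

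$$\int_{\partial\Omega}\sup_{B(y,\varepsilon)}|\nabla v|^2\le C\varepsilon^{-1}\|v^*\|_{L^2(\Omega)}^2 .$$

The estimate for $\mu_N$ is the same, with $\varepsilon^{-d}\mu_N(B(x,\varepsilon))$ in place of $\vartheta$ and without the factor $\varepsilon^{-1}$. □

### 2.4. The effective coefficient

Fix $x\in\overline\Omega$. A *stationary pair of slope $b\in\mathbb R^d$* is a random pair $(\Pi,w)$ such that:

- $\Pi$ is a Poisson process of intensity $\rho(x)$;
- $w\in C^1(\mathbb R^d)$, $w(0)=0$, and $\nabla w(0)$ is integrable with mean $b$;
- the law is invariant under all shifts $(\Pi,w)\mapsto(\Pi-y,\ w(y+\cdot)-w(y))$.

For $s,t\in(0,\infty]$, not both infinite, define

$$\mathsf e_{s,t}(x,\Pi,w)=s\,|\mathsf Sw(0)|_x^2+\frac t{\rho(x)}\sum_{X\in\Pi\cap(0,1)^d}|\nabla w(X)|^2 .$$

We write $\ell_b(y)=b\cdot y$.

**Lemma 4.** *The infimum of $\mathbb E\,\mathsf e_{s,t}$ over stationary pairs of slope $b$ equals $A_{s,t}(x)b\cdot b$ for a continuous positive definite matrix field $A_{s,t}$. It is unchanged if $w$ is required to be a function of $\Pi$. Moreover, $A_{\infty,1}=I$, $A_{1,\infty}=A_*$ is given by (2), and*

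$$c\min\{\theta,1\}\,I\le A_{\theta,1}\le\frac{C\theta}{1+C\theta}\,I\qquad(0<\theta<\infty). \tag{10}$$

**Proof.** Repeat the proof of (9) at unit scale, with expectation in place of the integral over $\Omega$. Hölder's inequality gives

$$|b|^2\le\Big(\mathbb E\sup_{B(0,2)}|\nabla w|^p\Big)^{2/p}\le C\,\mathbb E\,\mathsf e_{1,1}. \tag{11}$$

This proves positivity and the lower bound in (10). It also shows that $\mathbb E[w\mid\Pi]$ is a well-defined $C^1$ function for pairs of finite energy. Replacing $w$ by it preserves stationarity and the slope, and by Jensen's inequality does not increase the energy. The resulting pair is ergodic, because the Poisson process is.

For $0\le\tau\le1$, the function $(1-\tau)\ell_b+\tau T\ell_b$, normalized to vanish at $0$, has slope $b$, since $T\ell_b-\ell_b$ is bounded and stationary. By Lemma 2, its expected energy is at most $(Cs\tau^2+t(1-\tau)^2)|b|^2$. So the infimum is finite, and optimizing in $\tau$ completes (10).

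We are minimizing a nonnegative quadratic form on a vector space of functions of $\Pi$ under a linear constraint. The infimum is therefore quadratic in $b$.

The dilation $(\Pi,w)\mapsto(\gamma\Pi,\gamma w(\cdot/\gamma))$ preserves the slope and multiplies the intensity by $\gamma^{-d}$. It multiplies the first energy term by $\gamma^{2-2m}$ and preserves the expectation of the second, normalized by the new intensity. Together with the continuity of $|\cdot|_x$, this proves continuity in $x$.

If $s=\infty$, finite energy forces $w$ to be a polynomial. Its gradient is stationary and hence constant in space. For an ergodic pair this constant is $b$. Thus $A_{\infty,1}=I$.

Finally let $(s,t)=(1,\infty)$. If $G=I$ and $a=\rho=1$, invariance under orthogonal maps gives $A_{1,\infty}=\kappa_0I$ with $\kappa_0=\kappa_0(d)>0$. In general, the substitution $y'=G(x)^{1/2}y$ changes the intensity to $\rho/\sqrt{\det G}$ and the slope to $G^{-1/2}b$. Dilation then gives

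$$A_{1,\infty}=\kappa_0\,a\,\big(\rho/\sqrt{\det G}\big)^{1+3/d}G^{-1},$$

which is (2) with $\kappa=\kappa_0c_{d,\mathcal D}$. □

### 2.5. Lower bound

Call a deterministic sequence of samples, with $N\to\infty$, *typical* if:

1. $\Lambda_N$ is bounded;
2. $\mu_N$ and $\nu_N$ converge weakly to volume and surface measure;
3. for $x$ uniform in $\Omega$, the pair $(x,\varepsilon^{-1}(\mathcal X-x))$ converges in law to $(x,\Pi)$, where $\Pi$ given $x$ is Poisson of intensity $\rho(x)$.

Point configurations carry the vague topology. For random samples, the convergences in 2 and 3 hold in probability. For 2 this is the law of large numbers. For 3, the rescaled samples around two distinct points of $\Omega$ converge on bounded sets, in total variation, to independent Poisson processes. The average over $x$ of a bounded local test function therefore has the correct limiting mean and vanishing variance.

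**Lemma 5.** *Along a typical sequence, suppose that $\mathcal E_N(v_N)$ is bounded and $v_N\rightharpoonup v$ in $W^{1,p}(\Omega)$. Then*

$$\int fv_N\,d\mu_N\to\int_\Omega fv,\qquad\widehat{\mathcal R}(v_N)\to\mathcal R(v),\qquad\liminf\mathcal E_N(v_N)\ge\int_\Omega A_{s,t}\nabla v\cdot\nabla v .$$

*If $\nabla v_N\to\nabla v$ in $L^1(\Omega)$, then $\liminf\mathcal E_N(v_N)\ge t\int_\Omega|\nabla v|^2$.*

**Proof.** The first two limits hold for a fixed smooth function $U$, by property 2. The general case follows by applying (8) to $v_N-U$, with $U$ close to $v$ in $W^{1,p}$.

For the lower bounds, pass to a subsequence attaining the lower limit. Let $x$ be uniform in $\Omega$, and put

$$\Pi_N=\varepsilon^{-1}(\mathcal X-x),\qquad w_N(y)=\varepsilon^{-1}\big(v_N(x+\varepsilon y)-v_N(x)\big).$$

For each ball $B$, both $\|\nabla w_N\|_{L^p(B)}$ and $[w_N]_B$ are bounded in probability. By (6), the laws of $w_N$ are tight in $C^1_{\rm loc}$. Let $(x,\Pi,w)$ be a limit in law of $(x,\Pi_N,w_N)$ along a further subsequence.

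A shift by $y$ replaces $x$ by $x+\varepsilon y$, which changes its law by $o(1)$ in total variation. Hence the conditional law of $(\Pi,w)$ given $x$ is shift invariant for almost every $x$. The variables $\nabla w_N(0)=\nabla v_N(x)$ are uniformly integrable, so $\mathbb E[\nabla w(0)\mid x]=\nabla v(x)$. By property 3, we obtain a stationary pair of slope $\nabla v(x)$ for almost every $x$.

Take finite positive $s'<s$ and $t'<t$. The function $\mathsf e_{s',t'}$ is lower semicontinuous, by Fatou's lemma and because the cube is open. Changing variables gives

$$|\Omega|\,\mathbb E\,\mathsf e_{s',t'}(x,\Pi_N,w_N)\le s'\varepsilon^{2m-2}\int_\Omega|\mathsf Sv_N|_x^2+(t'+o(1))\int|\nabla v_N|^2d\mu_N\le\mathcal E_N(v_N)+o(1).$$

The last step applies Lemma 1 to $\varepsilon^{m-1}v_N$, which is bounded in $\mathcal H$ and tends to zero in $L^2(\Omega)$. Let $N\to\infty$, and then $s'\uparrow s$ and $t'\uparrow t$. We obtain

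$$|\Omega|\,\mathbb E\,\mathsf e_{s,t}(x,\Pi,w)\le\liminf\mathcal E_N(v_N),$$

and Lemma 4 gives the third assertion.

If the gradients converge in $L^1$, continuity of translations in $L^1$ shows that $w=\ell_{\nabla v(x)}$. The left side is then $t\int_\Omega|\nabla v|^2$. □

### 2.6. Upper bound

The obstacle must be respected at every sample, so we need corrections that are uniformly small. We build them on cubes $Q_L=(0,L)^d$.

A *patch* is a function $Z\in H^m(\mathbb R^d)$ with $\|Z\|_{H^m}^2\le L^{d+2}$ whose support lies in $Q_L$ at distance more than $n\sqrt L$ from $\partial Q_L$. Let $\mathsf S_L$ be $\mathsf S$ restricted to $|z|\le\sqrt L$. For $\Pi$ Poisson of intensity $\rho(x)$, put

$$E_L(w)=L^{-d}\Big(s\int_{Q_L}|\mathsf S_Lw(y)|_x^2\,dy+\frac t{\rho(x)}\sum_{X\in\Pi\cap Q_L}|\nabla w(X)|^2\Big),$$

and let $\mathfrak m_L(x,b)$ be the infimum of $E_L(T\ell_b+Z)$ over patches $Z$.

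**Lemma 6.** *If $s<\infty$, then $\mathbb E[\mathfrak m_L(x,b)-A_{s,t}(x)b\cdot b]_+\to0$ as $L\to\infty$.*

**Proof.** The choice $Z=0$ gives $\mathbb E\,\mathfrak m_L^2\le C|b|^4$. It therefore suffices to prove convergence in probability.

Take an ergodic pair $(\Pi,w)$ of slope $b$ whose energy is within $\eta$ of the infimum. Let $\psi=w-T\ell_b-c_L$, where $c_L$ makes the mean over $Q'=(-L,2L)^d$ zero. By (11), $\nabla\psi$ is stationary and $p$-integrable, with mean zero. By the ergodic theorem, $(\nabla\psi)(L\,\cdot)$ tends weakly to zero in $L^p((-1,2)^d)$. The compact Sobolev embedding gives, almost surely,

$$L^{-d}\int_{Q'}|\psi/L|^r\to0 . \tag{12}$$

Choose $\chi_0\in C_c^\infty(Q_1)$ with $0\le\chi_0\le1$ and $\int_{Q_1}(1-\chi_0)\le\eta$. Put $\chi=\chi_0(\cdot/L)$ and $Z=(T\chi)\psi$. We claim that, for large $L$,

$$L^{-d}\int_{Q_L}|\mathsf S_LZ-\chi\mathsf S_L\psi|^2\le C_\eta L^{-d-2}\int_{Q'}W\big(\psi^2+|\mathsf S\psi|^2\big). \tag{13}$$

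For $1<|z|\le\sqrt L$, Lemma 2 gives

$$|\delta_z^nZ(y)-\chi(y)\delta_z^n\psi(y)|\le C_\eta\frac{|z|}L\sum_{j=0}^n|\psi(y+jz)| ,$$

and $|z|^{2-d-2m}$ is integrable at infinity.

For $|z|\le1$ and $y\in B(y_0,1)$, write the same difference as

$$\delta_z^n\big((T\chi-\chi(y_0))\psi\big)(y)+(\chi(y_0)-\chi(y))\,\delta_z^n\psi(y).$$

On $B=B(y_0,n+1)$, the function $T\chi-\chi(y_0)$ has $C^n$ norm at most $C_\eta W(y_0)/L$. The contribution of these $y,z$ is thus at most $C_\eta L^{-2}W(y_0)\|\psi\|_{H^m(B)}^2$. Using (6) and integrating in $y_0$ proves (13).

The right side of (13) tends to zero in probability. For the term with $\psi^2$, use (12) and Hölder's inequality. For the other term, use $\mathbb E|\mathsf S\psi(0)|^2<\infty$ and the fact that $L^{-2}\sup_{Q'}W\to0$ in probability.

It follows from (6), (12) and (13) that $L^{-d-2}\|Z\|_{H^m}^2\to0$ in probability. So $Z$ is a patch with probability tending to one. Up to the error (13),

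$$\mathsf S_L(T\ell_b+Z)=\chi\,\mathsf S_Lw+(1-\chi)\,\mathsf S_LT\ell_b .$$

On $\Pi$ we have exactly $\nabla(T\ell_b+Z)=(T\chi)\nabla w$, with $0\le T\chi\le1$. Convexity and the ergodic theorem give, in probability,

$$E_L(T\ell_b+Z)\le A_{s,t}(x)b\cdot b+\eta+C\eta|b|^2+o(1).$$

Since $\eta$ is arbitrary, the lemma follows. □

**Lemma 7.** *Let $U\in C^\infty(\mathbb T)$ and $\eta>0$. There is a constant $C$ such that, for large $N$ and with probability at least $1-\eta$, some $V_N\in\mathcal H$ satisfies*

$$V_N=U\text{ on }\partial\Omega,\qquad V_N\ge U\text{ on }\mathcal X,\qquad\|V_N-U\|_{L^\infty(\Omega)}\le C\varepsilon,$$

$$\mathcal E_N(V_N)\le\int_\Omega A_{s,t}\nabla U\cdot\nabla U+\eta .$$

**Proof.** If $s=\infty$, take $V_N=U$. Suppose $s<\infty$.

Fix $L$ and tile space by cubes $Q=x_Q+\varepsilon Q_L$. Call $Q\subset\Omega$ *inner* if its distance from $\partial\Omega$ exceeds $2nL\varepsilon$. Let $T_\varepsilon$ be the operator of Lemma 2 for $\varepsilon^{-1}\mathcal X$, rescaled to the original variables. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, equal to $1$ at distance more than $\varepsilon/2$ from $\partial\Omega$, and with $|\nabla^j\zeta|\le C\varepsilon^{-j}$. For patches $Z_Q$ to be chosen, define on $\mathbb T$

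$$V=U+\zeta\,(T_\varepsilon U-U)+\sum_{Q\text{ inner}}\varepsilon Z_Q\Big(\frac{\cdot-x_Q}\varepsilon\Big).$$

Then $V=U$ outside $\Omega$, $\|V-U\|_\infty\le C_L\varepsilon$ and $\|V-U\|_{L^2}\le CL\varepsilon$. The gradient of $V$ vanishes at all samples outside the inner cubes.

Let $\widetilde{\mathcal E}_N$ be $\mathcal E_N$ with $\int_{\mathbb T}|\mathsf S\,\cdot|_x^2$ in place of $\|\cdot\|_{\mathcal H}^2$. We split $\widetilde{\mathcal E}_N(V)$ into three parts.

(a) The range $|z|>\varepsilon\sqrt L$ contributes at most

$$C\varepsilon^{2m-2}\big(\|U\|_{H^m}^2+(\varepsilon\sqrt L)^{-2m}\|V-U\|_{L^2}^2\big)\le o(1)+CL^{2-m},$$

where $m\ge3$.

(b) For $|z|\le\varepsilon\sqrt L$ and $x$ outside the inner cubes, $\delta_z^nV(x)$ involves no patch. It agrees with $\delta_z^nU(x)$ outside a boundary strip of volume $O(L\varepsilon)$. In that strip the energy density has bounded expectation, by Lemma 2. The expected contribution is $o(1)$.

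(c) For $|z|\le\varepsilon\sqrt L$ and $x$ in an inner cube $Q$, $\delta_z^nV(x)$ involves no patch other than $Z_Q$. Denote the contribution of $Q$, including its samples, by $|Q|E_{N,Q}(Z_Q)$. Choose $Z_Q$ to minimize $E_{N,Q}$ to within $1/N$. Comparison with the zero patch shows that $E_{N,Q}(Z_Q)$ has bounded second moment.

Fix $x\in\Omega$, and let $Q$ be a cube whose closure contains $x$. On bounded sets, $\varepsilon^{-1}(\mathcal X-x_Q)$ converges in total variation to a Poisson process of intensity $\rho(x)$. For a fixed configuration and a fixed patch $Z$ with $E_L(T\ell_{\nabla U(x)}+Z)<\infty$, we have

$$E_{N,Q}(Z)\to E_L(T\ell_{\nabla U(x)}+Z).$$

This follows from continuity of the coefficients and Lemma 2. If $t=\infty$, the sample terms vanish on both sides. The reverse Fatou lemma now gives

$$\limsup_N\mathbb E\Big[\sum_Q|Q|E_{N,Q}(Z_Q)-\int_\Omega A_{s,t}\nabla U\cdot\nabla U\Big]_+\le\int_\Omega\mathbb E\big[\mathfrak m_L(x,\nabla U)-A_{s,t}\nabla U\cdot\nabla U\big]_+dx .$$

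The right side tends to zero as $L\to\infty$, by Lemma 6 and dominated convergence.

Choose $L$ large. By Markov's inequality, $\widetilde{\mathcal E}_N(V)\le\int A_{s,t}\nabla U\cdot\nabla U+\eta/2$ with probability at least $1-\eta$ for large $N$.

Put $V_N=V+C_L\varepsilon\zeta$. This function has the three required pointwise properties, and the same gradient as $V$ on $\mathcal X$. Since

$$\|\delta_z^n\zeta\|_{L^2}^2\le C(\varepsilon+|z|)\min\{1,|z|/\varepsilon\}^{2n},$$

we have $\widetilde{\mathcal E}_N(\varepsilon\zeta)=O(\varepsilon)$. On the event above, $\varepsilon^{m-1}V_N$ is bounded in $H^m(\mathbb T)$ and tends uniformly to zero. Lemma 1 gives $\mathcal E_N(V_N)\le\widetilde{\mathcal E}_N(V)+o(1)$, uniformly on that event. □

### 2.7. Main theorems

All limits in the following theorems are in probability as $N\to\infty$. The penalty parameters stay fixed.

**Theorem 1.** *Let $f=0$, and let $u_{N,0}$ be the element of least norm in $\mathcal H$ with zero sampled loss. Then, with $A_*$ given by (2),*

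$$\|u_{N,0}-u_{A_*}\|_{L^2(\Omega)}\to0,\qquad N^{-1-3/d}\|u_{N,0}\|_{\mathcal H}^2\to\int_\Omega A_*\nabla u_{A_*}\cdot\nabla u_{A_*}.$$

*Unless $u_{A_*}$ is constant, the gradients do not converge in $L^1(\Omega)$. The limit solves (1) for all admissible $g,h$ if and only if $A_*$ is a constant multiple of $I$.*

**Theorem 2.** *Let $f\in C(\overline\Omega)$ and $0<\lambda_N\to0$. Suppose that $\theta_N=\lambda_NN^{1+3/d}\to\theta\in[0,\infty]$.*

*(i) If $\theta=\infty$, then $u_{N,\lambda_N}\to u_I^{\rm pen}$ in $W^{1,p}(\Omega)$ for all $1\le p<2$.*

*(ii) If $0<\theta<\infty$, then $u_{N,\lambda_N}\to u_{A_{\theta,1}}^{\rm pen}$ in $L^2(\Omega)$. The coefficient satisfies (10), so it is strictly smaller than $I$.*

*(iii) If $\theta=0$ and the load in (3) is replaced by $\theta_Nf$, then $u_{N,\lambda_N}\to u_{A_*}$ in $L^2(\Omega)$.*

*In (ii) and (iii), the gradients do not converge in $L^1(\Omega)$ unless the limit is constant.*

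**Proof of Theorems 1 and 2.** For Theorem 2, put $s_N=\max\{\theta_N,1\}$ and $t_N=\max\{1/\theta_N,1\}$, and multiply (5) by $t_N$. For Theorem 1, put $s_N=1$ and $t_N=\infty$. In every case, for large $N$, the function $u_N$ under study minimizes

$$\mathcal F_N(v)=\frac12\mathcal E_N(v)-\gamma_N\int fv\,d\mu_N+t_N\widehat{\mathcal R}(v).$$

Here $\gamma_N=t_N$ in (i) and (ii), and $\gamma_N=1$ otherwise, so $\gamma_N\to\gamma<\infty$. By Lemma 4, the asserted limit $u_\infty$ is the unique minimizer on $H^1(\Omega)$ of

$$\mathcal F(v)=\frac12\int_\Omega A_{s,t}\nabla v\cdot\nabla v-\gamma\int_\Omega fv+t\,\mathcal R(v).$$

In (ii) we have used $A_{s,t}=tA_{\theta,1}$.

*Step 1: the minimum values.* There are smooth $U$ with $\mathcal F(U)$ arbitrarily close to $\min\mathcal F$. For $t<\infty$ this follows from density in $H^1$.

For $t=\infty$, take cutoffs $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi(u_\infty-h)\to u_\infty-h$ in $H^1$. They exist by Hardy's inequality. For each of them put $U=h+\chi(\tilde u+c-h)$, where $c>0$ is small and $\tilde u$ is a sufficiently fine mollification of $u_\infty$. Continuity of $g$ gives $\tilde u+c\ge g$ on the support of $\chi$. Since $h\ge g$, we get $U\in\mathcal K$.

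Apply Lemma 7 to $U$. When $t=\infty$, it gives $\widehat{\mathcal R}(V_N)=0$. Thus, in all cases,

$$[\min\mathcal F_N-\min\mathcal F]_+\to0\quad\text{in probability}. \tag{14}$$

*Step 2: reduction to typical sequences.* Suppose an asserted convergence fails. Then, along a subsequence, the error exceeds some $\eta>0$ with probability at least $\eta$. By Lemma 3, Section 2.5 and (14), we can select one sample from each of these events so that the resulting sequence is typical and $\limsup\mathcal F_N(u_N)\le\min\mathcal F$. It suffices to prove convergence along such sequences.

*Step 3: convergence.* Let $\bar v$ be the mean of $v$ over $\Omega$. By (7), (8) and Poincaré's inequality,

$$\int(v-\bar v)^2d(\mu_N+\nu_N)\le C\mathcal E_N(v).$$

The boundary penalty then gives $\bar v^2\le C(1+\mathcal E_N(v)+\widehat{\mathcal R}(v))$, and the square of the load term obeys the same bound. Hence $\mathcal E_N(u_N)+t_N\widehat{\mathcal R}(u_N)$ is bounded, and $u_N$ is bounded in $W^{1,p}$.

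By Lemma 5, each weak limit point $v$ lies in $H^1$ and satisfies $\mathcal F(v)\le\min\mathcal F$. So $v=u_\infty$, and $u_N\to u_\infty$ in $L^2$. The energy and penalty terms each satisfy a lower limit inequality, and their sum converges to the sum of these bounds. Therefore

$$\mathcal E_N(u_N)\to\int_\Omega A_{s,t}\nabla u_\infty\cdot\nabla u_\infty . \tag{15}$$

This includes the norm limit in Theorem 1.

*Step 4: gradients.* In case (i), convexity of $\mathcal F_N-\frac12\mathcal E_N$ gives, for smooth $U$,

$$\frac12\mathcal E_N(U-u_N)\le\mathcal F_N(U)-\mathcal F_N(u_N)\to\mathcal F(U)-\min\mathcal F .$$

Using (7) and letting $U\to u_\infty$ in $H^1$, we obtain strong convergence in $W^{1,p}$.

In the other cases, suppose the gradients converged in $L^1$ in probability. We could then select a sequence as in Step 2 along which they converge. The last assertion of Lemma 5 and (15) would give

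$$t\int_\Omega|\nabla u_\infty|^2\le\int_\Omega A_{s,t}\nabla u_\infty\cdot\nabla u_\infty .$$

Either $t=\infty$, or $A_{s,t}<tI$ by (10). So $u_\infty$ is constant.

*Step 5: the consistency criterion.* If $A_*=cI$ and $f=0$, then $u_{A_*}=u$.

Conversely, suppose this equality holds for all data. Take a harmonic polynomial $h$ and $g=h-1$. Then $u=h$ and the constraint is inactive, so $\operatorname{div}(A_*\nabla h)=0$ in the sense of distributions. Linear $h$ show that the columns of $A_*$ are divergence free. Quadratic $h$ then show that $A_*$ is orthogonal to all symmetric matrices of trace zero. Thus $A_*=c(x)I$ with $\nabla c=0$. □

**Remark 1.** In Theorem 1 the sampled energy is zero, while the true Dirichlet energy stays bounded away from zero if the limit is not constant. So the uniform statistical error of [1] does not tend to zero on any class containing $u_{N,0}$, even when $u_{N,0}$ converges to the correct solution.

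**Remark 2.** The convergence statements extend to the bilateral problem. Let $g_2\in C(\overline\Omega)$ be an upper obstacle with $g_2>h$, and add $\alpha\int[v-g_2]_+^2$ to $\mathcal R$. In Step 1 with $t=\infty$, first replace $u_\infty$ by $(1-c)u_\infty+ch$. Then $U<g_2$ on $\overline\Omega$ can be arranged, and $V_N\le g_2$ for large $N$. Nothing else changes.

### 2.8. Optimization error

Finite networks trained by gradient flow reach (5) in the lazy scaling of [15]. For $\tau>0$, put $v_\eta=\tau(F_{\mathbf W_0+\eta/\tau}-F_{\mathbf W_0})$. Let $\eta(t)$ be the gradient flow of $\widehat{\mathcal L}(v_\eta)+\frac\lambda2|\eta|^2$ starting at $0$. All layers are trained.

**Proposition 1.** *Fix the samples and $\lambda>0$. As the widths tend to infinity one after another,*

$$\limsup_{\tau\to\infty}\,\limsup_{t\to\infty}\|v_{\eta(t)}-u_{N,\lambda}\|_{L^\infty(\Omega)}\to0\quad\text{in probability}.$$

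**Proof.** The network is $C^2$ jointly in the weights and in $x$. As $\tau\to\infty$, the gradient of the objective therefore converges locally uniformly to that of the objective with $v_\eta=\eta\cdot\Psi$. The latter is $\lambda$-strongly convex. Let $\eta_*$ be its minimizer. On bounded sets,

$$\frac12\frac d{dt}|\eta-\eta_*|^2\le-\lambda|\eta-\eta_*|^2+o(1)|\eta-\eta_*| .$$

It remains to show that $\eta_*\cdot\Psi\to u_{N,\lambda}$.

Let $\Xi$ be an independent copy of $\mathbf W_0$. Consider the coordinates of $z^{l+1}$, their weight derivatives in the direction $\Xi$, and the $x$-derivatives of both up to order two. Given the previous layers, these are centered Gaussians. Their variances are averages of polynomially bounded functions of the same quantities in layer $l$. By induction, all their moments are bounded independently of the widths.

Since $|\nabla^j\Psi|^2=\mathbb E_\Xi|\nabla^j\Psi\cdot\Xi|^2$, the same holds for $|\nabla^j\Psi(x)|$ with $j\le2$, locally uniformly in $x$. By Morrey's inequality, $\Psi$ is bounded in probability in $C^{1,1/2}$. The Arzelà–Ascoli theorem then upgrades the convergence of $\Psi(x)\cdot\Psi(y)$ to uniform convergence, including one derivative in each variable.

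Write $\widehat{\mathcal L}(v)=H(\ell_1v,\dots,\ell_kv)$, where the $\ell_i$ are values or first derivatives at the samples and $H$ is convex and $C^1$. The function $v=\eta_*\cdot\Psi$ satisfies

$$v(x)=-\lambda^{-1}\sum_i\partial_iH(\ell_1v,\dots,\ell_kv)\,(\ell_i\Psi)\cdot\Psi(x).$$

Strong convexity bounds $|\eta_*|$, and hence these coefficients, in probability. Every limit point solves the same equation for the kernel $K$, and that equation characterizes $u_{N,\lambda}$. □

## 3. Examples

We take $f=0$ and apply Theorem 1.

**Example 1 (Fourier features).** Let $\rho$ be constant, let $0<\gamma<2\pi/\operatorname{diam}\Omega$, and put

$$\phi(x)=(\cos\gamma x_1,\sin\gamma x_1,\dots,\cos\gamma x_d,\sin\gamma x_d,1).$$

Then $|\phi|^2=d+1$ and $G=\gamma^2I/(d+1)$, so $A_*$ is a constant multiple of $I$. At every depth and in every dimension, the overfitted network converges to the exact solution of (1). By Theorem 2(i), stronger regularization gives only the penalized solution $u_I^{\rm pen}$. Here overfitting removes the penalty error.

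**Example 2 (raw coordinates).** Let $\rho$ be constant and $\phi(x)=(x,1)$. Then $G^{-1}=(1+|x|^2)(I+xx^{\mathsf T})$ and $\det G=(1+|x|^2)^{-d-1}$. Thus

$$A_*(x)=c\,(1+|x|^2)^{\frac52+\frac3{2d}-3^{\mathcal D}}\,(I+xx^{\mathsf T}).$$

This is never a constant multiple of $I$, so the method is inconsistent at every depth. For $\Omega=(0,1)$, $h(x)=x$ and $g=-1$, the solution of (1) is $u(x)=x$. The networks converge instead to

$$\frac{\int_0^x(1+y^2)^{3^{\mathcal D}-5}\,dy}{\int_0^1(1+y^2)^{3^{\mathcal D}-5}\,dy}.$$

**Example 3 (nonuniform sampling).** Use the encoding of Example 1 with a nonconstant density, for instance one concentrated near the free boundary. The weights $1/\rho$ make (3) a consistent estimate of the true loss for each fixed function. Nevertheless, $A_*=c\rho^{1+3/d}I$. The overfitted network solves the obstacle problem for $-\operatorname{div}(\rho^{1+3/d}\nabla\,\cdot)$.

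## 4. Conclusion

In the tangent kernel regime, a deep Ritz network that fits its samples completely still converges to the solution of an obstacle problem. The operator is determined by the encoding, the depth and the sampling density through (2), which gives an exact criterion for benign overfitting. Weight decay restores the operator in the loss precisely when $\lambda N^{1+3/d}\to\infty$.

The results are asymptotic, and the width tends to infinity before the number of samples does. We have not proved convergence rates, and we have not treated training outside the kernel regime or one-sided penalties trained without any weight decay.
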